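\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf Quantile Granger Causality in Large Networks:\\ The Sharp Dimension Threshold under Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile Granger causality networks are built by regressing a quantile of each firm's return on the lagged returns of all $p$ firms, with or without a Lasso penalty. Karpman, Lahiry, Mukherjee and Basu proved that this estimator is asymptotically normal for fixed $p$. We determine how fast $p$ may grow with the sample size $n$ when past errors can feed back into future regressors in an arbitrary way. Suppose that the regressors are light-tailed and that their sample Gram matrices are within $\epsilon_n$ of non-random matrices, where $p\epsilon_n^2\to0$. We show that linear contrasts are asymptotically normal if $p^3\epsilon_n/n\to0$, without stationarity, mixing or identically distributed errors. At the usual rate $\epsilon_n=\sqrt{p/n}$ this allows $p=o(n^{3/7})$. Earlier results for general designs stop at $n^{1/3}$, or at $n^{3/8}$ for a smoothed estimator with independent data. We also show that the condition cannot be weakened. Whenever it fails, there is a stationary process on which least squares has its usual normal limit and quantile regression does not.
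\end{abstract}

\section{Introduction}

Lead-lag relations among stock returns are widely used to map the links between financial firms \citep{billio}. Because systemic risk concerns the tails of returns, \citet{karpman} proposed to estimate these links by quantile regression, a method they call quantile Granger causality (QGC). Their main theorem, which builds on \citet{koenker_xiao}, gives the normal limit of the QGC estimator. It assumes a fixed number $p$ of stationary series, i.i.d.\ errors and a Lasso penalty $\lambda_n=o(n^{-1/2})$. A system-wide analysis uses many firms, so one would like to know how large $p$ can be before this limit fails.

For independent data and general designs, the known sufficient conditions for asymptotic normality of quantile regression are at best $p^3=o(n)$, up to logarithms \citep{welsh,heshao,bccf,panzhou}. Better conditions are known for local bases such as splines \citep{chao}, and \citet{conquer} reach $p^{8/3}=o(n)$ by smoothing the loss. For time series, \citet{luozhou} recently obtained a Bahadur remainder of order $(p/n)^{3/4}\log^3n$ for sieve quantile regression. This is again negligible at the scale $n^{-1/2}$ only if $p^3=o(n)$. Autoregressive designs have an additional feature, which we call \emph{feedback}: today's error affects tomorrow's regressors. For least squares, feedback is harmless in fixed dimension when the Gram matrix stabilizes \citep{laiwei}, but it can cause large errors when there are many regressors \citep{mikusheva,lin}.

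This paper finds the critical dimension for the QGC estimator under unrestricted feedback. Let $\epsilon_n$ be the rate at which the sample Gram matrices stabilize. The deciding quantity is
\[
\Delta_n=\left(p^3\epsilon_n/n\right)^{1/4}.
\]
Theorem \ref{thm:upper} gives a Bahadur representation for each linear contrast in which $\Delta_n$ replaces the usual term $(p^3/n)^{1/4}$. It allows conditional heteroskedasticity and penalties too large to be ignored. For stable sub-Gaussian vector autoregressions it yields normal limits when $p^{7/3}=o(n)$. This improves on the general conditions quoted above even for independent data.

Theorem \ref{thm:lower} shows that the order $\Delta_n$ is attained, with no logarithmic gap. The example is a centered stationary process with i.i.d.\ errors in which past shocks alter the conditional covariance of the regressors. Thus $n^{3/7}$ is the exact threshold for the class of designs with $\epsilon_n=\sqrt{p/n}$. On the same processes, least squares remains asymptotically normal for all $p=o(n^{1/2})$.

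Section \ref{sec:method} recalls the estimator and explains the approach. Section \ref{sec:theory} proves the limit theorem, and Section \ref{sec:lower} proves its sharpness. Two auxiliary lemmas are in the supplementary material.

\section{Methods}\label{sec:method}

\subsection{Background: Multivariate Quantile Regression Networks}

Let $(\F_t)$ be a filtration, let $x_t\in\RR^p$ be $\F_t$-measurable, and let $y_t$ be $\F_{t+1}$-measurable. In a QGC network, $x_t$ holds the returns at time $t$ and $y_t=x_{i,t+1}$ for some firm $i$. An intercept or further lags may be included in $x_t$. Fix $\tau\in(0,1)$ and put $\psi(u)=\tau-\one\{u\le0\}$ and $\rho_\tau(u)=u\psi(u)$. For a non-random $\lambda_n\ge0$, the estimator is any measurable choice of
\[
\hat\beta\in\argmin_{\beta\in\RR^p}\Big[\frac1n\sum_{t=1}^n\rho_\tau(y_t-x_t'\beta)+\lambda_n\|\beta\|_1\Big].
\]
By optimality there are subgradients $\hat\psi_t\in\partial\rho_\tau(y_t-x_t'\hat\beta)$ and $\hat\kappa\in\partial\|\hat\beta\|_1$ such that
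\begin{equation}\label{eq:kkt}
\sum_{t=1}^nx_t\hat\psi_t=n\lambda_n\hat\kappa .
\end{equation}

\subsection{Approach: Decoupling the Estimator from the Empirical Process}

The Bahadur remainder is essentially a rough empirical process evaluated at $\hat\beta$. Bounding it by its supremum over a ball of radius $\sqrt{p/n}$ leads to the condition $p^3=o(n)$. We instead add a small Gaussian vector to the score, chosen to make its total conditional variance non-random. The point determined by this perturbed score turns out to behave almost as if it had been fixed before the data were drawn. It lies within $\sqrt{\epsilon_np/n}$ of the estimator, so a supremum is needed only over a much smaller ball.

Completing the variance of a martingale with Gaussian noise is an established device in martingale limit theory \citep{bellonioliveira,cattaneo}. Our change of measure is a discrete form of initial enlargement of a filtration \citep{jacod}. The principle that a noisy data-dependent choice causes little selection bias comes from adaptive data analysis \citep{russozou}. What we add is a bound on the cost of this change of measure, its use for the quantile process, and a matching example.

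\section{Asymptotic Analysis}\label{sec:theory}

We let $n\to\infty$ with $\tau$ fixed. The dimension $p$ and the law of the data may depend on $n$. As in \citep{karpman}, the proof uses Knight's identity \citep{knight} and a convexity argument \citep{pollard}.

\medskip
\textit{Notations}. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\preceq$ for the positive semidefinite order. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\Rightarrow$ is convergence in distribution. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We set $\omega^2=\tau(1-\tau)$.

\medskip
The assumptions involve constants $0<\underline f\le\bar f$, non-random positive definite matrices $\Omega_0,\Omega_1$, and a sequence $\epsilon_n\ge\sqrt{p/n}$. Put $z_t=\Omega_0^{-1/2}x_t$ and $H=\Omega_0^{-1/2}\Omega_1\Omega_0^{-1/2}$.
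\begin{enumerate}
\item[(A1)] $y_t=x_t'\beta^*+\xi_t$ with $\PP(\xi_t\le0\mid\F_t)=\tau$. Given $\F_t$, the error $\xi_t$ has a density $f_t$ with $f_t(u)\le\bar f$ and $|f_t(u)-f_t(0)|\le\bar f|u|$ for all $u$.
\item[(A2)] $H\succeq\underline fI$, and
\[
\Big\|\frac1n\sum_{t=1}^nz_tz_t'-I\Big\|+\Big\|\frac1n\sum_{t=1}^nf_t(0)z_tz_t'-H\Big\|+\max_{t\le n}\frac{\|z_t\|}{\sqrt n}=\Op(\epsilon_n).
\]
\item[(A3)] $\sup_{\|u\|=1}n^{-1}\sum_{t=1}^n(u'z_t)^4=\Op(1)$.
\end{enumerate}
Assumption (A1) lets the error law depend on the past, which is necessary if different quantiles are to give different networks. Assumption (A2) is a quantitative form of the stability condition of \citep{laiwei}. Both (A2) and (A3) concern only the realized design, and neither restricts how $x_t$ is produced from the past. Corollary \ref{cor:examples} verifies them in standard models. We write $\psi_t=\psi(\xi_t)$.

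\begin{theorem}\label{thm:upper}
Assume (A1)--(A3), $p\epsilon_n^2\to0$ and $\lambda_n\|\Omega_0^{-1/2}\sgn(\beta^*)\|=O(\sqrt{p/n})$. Let $a=a_n$ be non-random unit vectors, and let $B_n\ge1$ satisfy $\max_{t\le n}|a'z_t|=\Op(B_n)$. Then
\begin{equation}\label{eq:main}
\sqrt n\,a'\Omega_0^{-1/2}\big\{\Omega_1(\hat\beta-\beta^*)+\lambda_n\hat\kappa\big\}=\frac1{\sqrt n}\sum_{t=1}^na'z_t\psi_t+\Op(\varrho_n),
\end{equation}
where
\[
\varrho_n=\Big(\frac pn\Big)^{1/4}+\Big(\frac{p^3\epsilon_n}n\Big)^{1/4}+\sqrt p\,\epsilon_n+\frac{B_np\log^2n}{\sqrt n}.
\]
If $\varrho_n\to0$, the left side of \eqref{eq:main} converges in distribution to $N(0,\tau(1-\tau))$. If also $\sqrt n\lambda_n\|\Omega_0^{-1/2}a\|_1\to0$, then
\[
\sqrt n\,a'\Omega_0^{-1/2}\Omega_1(\hat\beta-\beta^*)\Rightarrow N(0,\tau(1-\tau)).
\]
\end{theorem}

In the setting of \citep[Theorem 1]{karpman}, $p$ is fixed, $\Omega_1=f(0)\Omega_0$, fourth moments are finite, and the Gram matrix converges at rate $n^{-1/2}$. One may then take $\epsilon_n=n^{-1/4}$ and $B_n=n^{1/4}$. The Cram\'er--Wold device recovers their theorem for densities that satisfy the regularity conditions in (A1).

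The last term of $\varrho_n$ is at most $\Delta_nB_n(p/n)^{1/8}\log^2n$. So if $B_n$ is a power of $\log n$, the condition $\varrho_n\to0$ reduces to $\Delta_n\to0$. Any linear functional $v'\beta^*$ is covered by taking $a$ proportional to $\Omega_0^{1/2}\Omega_1^{-1}v$. If $\beta^*$ has $s$ non-zero entries, $s\log p=O(p)$ and $\Omega_0\succeq cI$, then $\lambda_n\asymp\sqrt{(\log p)/n}$ is allowed in \eqref{eq:main}. The term $\lambda_n\hat\kappa$ is the familiar debiasing correction \citep{vdg}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We drop the subscript $n$ and put
\[
R=\sqrt{p/n},\qquad r=R\sqrt\epsilon,\qquad\alpha_t=a'z_t .
\]
Then $R\le\epsilon\to0$, $R^{3/2}\le r$ and $pr=\Delta^2$. The vector $\hat\delta=\Omega_0^{1/2}(\hat\beta-\beta^*)$ minimizes
\[
\mathcal L(\delta)=\sum_t\rho_\tau(\xi_t-z_t'\delta)+n\pi(\delta),\qquad\pi(\delta)=\lambda\|\beta^*+\Omega_0^{-1/2}\delta\|_1 .
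\]

\medskip\noindent\textbf{Step 1: stopping and completing the score.}
For $A\ge1$, let $\mathcal A$ be the event that the three $\Op$ bounds in (A2), (A3) and the theorem hold with constant $A$. Since $\liminf_n\PP(\mathcal A)\to1$ as $A\to\infty$, it suffices to prove \eqref{eq:main} on $\mathcal A$ for fixed $A$. Constants may now depend on $A$, and stochastic orders are understood on $\mathcal A$. Replace $z_t$ by $0$ from the first time $t$ at which one of
\begin{equation}\label{eq:stop}
\sum_{s\le t}z_sz_s'\preceq n(1+A\epsilon)I,\quad\sup_{\|u\|=1}\sum_{s\le t}(u'z_s)^4\le An,\quad\|z_t\|\le A\epsilon\sqrt n,\quad|\alpha_t|\le AB
\end{equation}
fails. This preserves $\F_t$-measurability, changes nothing on $\mathcal A$, and makes \eqref{eq:stop} hold surely.

Let $\eta_t=\psi_t/\omega$. Given $\F_t$, it has a fixed two-point law with mean $0$ and variance $1$. With $\gamma\sim N(0,I)$ independent of $\F_{n+1}$, define
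\[
M_t=\sum_{s\le t}z_s\eta_s,\qquad V_t=n\{1+(A+1)\epsilon\}I-\sum_{s\le t}z_sz_s',\qquad\tilde M=M_n+V_n^{1/2}\gamma .
\]
We always have $V_t\succeq n\epsilon I$ and $\EE\|M_n\|^2\le Cnp$. On $\mathcal A$ we also have $V_n\preceq Cn\epsilon I$.

Let $\Pi(v)$ minimize $\frac12\delta'H\delta-v'\delta+\pi(\delta)$ over $\delta$. By strong convexity, $\Pi$ is $1/\underline f$-Lipschitz. It vanishes at $\lambda\Omega_0^{-1/2}\sgn(\beta^*)\in\partial\pi(0)$, a vector of norm $O(R)$. Hence $\delta_0=\Pi(\omega M_n/n)$ and $\tilde\delta=\Pi(\omega\tilde M/n)$ satisfy
\begin{equation}\label{eq:centres}
\|\tilde\delta\|=\Op(R),\qquad\|\tilde\delta-\delta_0\|=\Op(r).
\end{equation}

\medskip\noindent\textbf{Step 2: revealing $\tilde M$ in advance.}
Let $\mathcal G_t=\F_t\vee\sigma(\tilde M)$. We construct a probability $\QQ$ and $\mathcal G_t$-measurable variables $\theta_t$ with $|\theta_t|\le C$ such that
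\begin{align}
&\text{under $\QQ$, given $\mathcal G_t$, the density of $\xi_t$ is }f_t(u)\{1+\theta_t\psi(u)\},\label{eq:Qa}\\
&\textstyle\EE\sum_t\theta_t^2\le Cp\log(2/\epsilon),\label{eq:Qb}\\
&\PP(\mathcal E)\le Cp\sqrt\epsilon/y+e^{y/2}\QQ(\mathcal E)\quad\text{for all }\mathcal E\in\mathcal G_{n+1},\ y>0.\label{eq:Qc}
\end{align}
Throughout, $\EE$ denotes expectation under $\PP$.

Regard the data and $\tilde M$ as coordinates on a product space. Let $\PP_0$ be the measure under which the data have their original law and $\tilde M\sim N(0,V_0)$ is independent of them. If $\phi_V$ denotes the $N(0,V)$ density, then
\[
\frac{d\PP}{d\PP_0}=\frac{\phi_{V_n}(\tilde M-M_n)}{\phi_{V_0}(\tilde M)}=\prod_{t=1}^n\ell_t(\eta_t),\qquad
\ell_t(v)=\frac{\phi_{V_t}(\tilde M-M_{t-1}-z_tv)}{\phi_{V_{t-1}}(\tilde M-M_{t-1})}.
\]
Put $h_t=z_t'V_{t-1}^{-1}z_t$ and $b_t=z_t'V_{t-1}^{-1}(\tilde M-M_{t-1})$. For large $n$ we have $h_t\le A^2\epsilon\le1/2$. Since $V_{t-1}=V_t+z_tz_t'$, Bayes' formula for Gaussian vectors shows that $\ell_t(v)\varphi(v)$ is the $N(b_t,1-h_t)$ density. That is,
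\[
\ell_t(v)=(1-h_t)^{-1/2}\exp\Big\{\frac{v^2}2-\frac{(v-b_t)^2}{2(1-h_t)}\Big\}.
\]
On the two support points of $\eta_t$ this is bounded by $C$. When $|b_t|\le1$, Taylor expansion at these points gives
\[
\ell_t(v)=1+b_tv+\tfrac12(b_t^2-h_t)(v^2-1)+O(|b_t|^3+h_t^{3/2}).
\]
Let $\bar\ell_t$ be the average of $\ell_t$ under the two-point law. The terms in $v$ and $v^2-1$ average to zero. Write $\ell_t(\eta_t)/\bar\ell_t=1+\theta_t\psi_t$, and note that positivity at both points forces $|\theta_t|\le C$. Using the expansion when $|b_t|\le1$ and boundedness otherwise, we get
\begin{equation}\label{eq:local}
\log\bar\ell_t\le C(|b_t|^3+h_t^{3/2}),\qquad|\theta_t|\le C(|b_t|+h_t).
\end{equation}
Define $d\QQ/d\PP_0=\prod_t(1+\theta_t\psi_t)$. The $t$-th factor is $\mathcal G_{t+1}$-measurable and has $\PP_0$-conditional mean one given $\mathcal G_t$. So $\QQ$ is a probability, \eqref{eq:Qa} holds, and $d\PP/d\QQ=e^\Lambda$ with $\Lambda=\sum_t\log\bar\ell_t$.

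With $g=V_{t-1}^{-1}z_t$, we have under $\PP$
\[
b_t=\sum_{s\ge t}(g'z_s)\eta_s+g'V_n^{1/2}\gamma,\qquad\sum_{s\ge t}(g'z_s)^2+g'V_ng=h_t .
\]
Since $h_t$ is $\F_t$-measurable, repeated use of Hoeffding's lemma gives $\EE(e^{ub_t}\mid\F_t)\le e^{Cu^2h_t}$ for all $u$. Thus $\EE b_t^2\le C\EE h_t$ and $\EE|b_t|^3\le C\EE h_t^{3/2}$. Next,
\[
\sum_th_t\le-\sum_t\log(1-h_t)=\log\frac{\det V_0}{\det V_n}\le p\log(2/\epsilon),
\]
which with \eqref{eq:local} proves \eqref{eq:Qb}. Jensen's inequality in an eigenbasis of $V_{t-1}$, followed by convexity of $V\mapsto\tr V^{-1/2}$, gives
\[
h_t^{3/2}\le\|z_t\|\,z_t'V_{t-1}^{-3/2}z_t\le2A\epsilon\sqrt n\,\big(\tr V_t^{-1/2}-\tr V_{t-1}^{-1/2}\big).
\]
Summing yields $\sum_th_t^{3/2}\le2Ap\sqrt\epsilon$, so $\EE\max(\Lambda,0)\le Cp\sqrt\epsilon$. Now \eqref{eq:Qc} follows from $\PP(\mathcal E)\le\PP(\Lambda>y/2)+e^{y/2}\QQ(\mathcal E)$.

\medskip\noindent\textbf{Step 3: the empirical process near $\tilde\delta$.}
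Define
\begin{gather*}
J_t(u)=\int_0^uf_t(v)\{1+\theta_t\psi(v)\}\,dv,\qquad\zeta_t(u)=\one\{\xi_t\le u\}-\one\{\xi_t\le0\}-J_t(u),\\
G(\delta)=\sum_t\alpha_t\zeta_t(z_t'\delta),\qquad D(\delta)=\sum_t\int_0^{z_t'\delta}\zeta_t(u)\,du,\qquad E(\delta)=\sum_tz_tJ_t(z_t'\delta)-nH\delta .
\end{gather*}
Since $|J_t(u)-f_t(0)u|\le C(u^2+|\theta_tu|)$, Cauchy--Schwarz and \eqref{eq:stop} give, on $\mathcal A$,
\[
\|E(\delta)\|\le Cn\epsilon\|\delta\|+Cn\|\delta\|^2+C\Big(n\sum_t\theta_t^2\Big)^{1/2}\|\delta\|.
\]
Fix $K\ge1$. By \eqref{eq:Qb} and $p\le nR\epsilon$,
\begin{equation}\label{eq:E}
\sup_{\|\delta\|\le2KR}\|E(\delta)\|=\Op\big(nR\epsilon+p\sqrt{\log(2/\epsilon)}\big)=\op(nr).
\end{equation}
Let $\mathcal B$ be the closed ball of radius $Kr$ about $\tilde\delta$, with $n$ so large that $Kr\le1$. We claim that, on $\{\|\tilde\delta\|\le KR\}$, each of the following holds outside an event of $\PP$-probability $Cp\sqrt\epsilon/y+Ce^{-y/2}$:
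\begin{align}
|G(\tilde\delta)|&\le C\sqrt{nKRy}+CBy,\label{eq:G0}\\
|G(\delta)-G(\bar\delta)|&\le C\sqrt{ny}\,\big(Kr\|\delta-\bar\delta\|\big)^{1/4}+CBy\log^2n&&\text{for all }\delta,\bar\delta\in\mathcal B,\label{eq:G1}\\
|D(\delta)-D(\tilde\delta)|&\le CKr\big(\sqrt{nKRy}+n^{1/4}y^{3/4}\big)&&\text{for all }\delta\in\mathcal B.\label{eq:D}
\end{align}
Here $y\ge1$ in \eqref{eq:G0}, $y\ge p$ in the other two, and $C$ does not depend on $K$ or $y$. By \eqref{eq:Qc}, it is enough to bound the failure probabilities by $Ce^{-y}$ under $\QQ$, conditionally on $\tilde M$. Then $\mathcal B$ is a fixed ball. By \eqref{eq:Qa}, the variables $\zeta_t(u)-\zeta_t(v)$ are bounded by one, conditionally centered, and have conditional variance at most $C|u-v|$.

We use Freedman's inequality \citep{freedman}: a sum of martingale differences bounded by $b$, whose conditional variances add up to at most $v$, exceeds $\sqrt{2vy}+by$ in absolute value with probability at most $2e^{-y}$. Fix $\delta,\bar\delta$ of norm at most $2KR$ and put $w=\delta-\bar\delta$. By \eqref{eq:stop}, $\sum_t\alpha_t^2|z_t'w|\le Cn\|w\|$. So, except with probability $2e^{-y}$,
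\begin{equation}\label{eq:incG}
|G(\delta)-G(\bar\delta)|\le C\sqrt{n\|w\|y}+CBy .
\end{equation}
As $G(0)=0$, this proves \eqref{eq:G0}.

The $t$-th summand of $D(\delta)-D(\bar\delta)$ is bounded by $|z_t'w|$. Its conditional variance is at most $C(z_t'w)^2(|z_t'\delta|+|z_t'\bar\delta|)$, and these variances add up to at most $CnKR\|w\|^2$. By the fourth moment bound, the summands with $|z_t'w|>\|w\|(n/y)^{1/4}$ contribute at most $A\|w\|n^{1/4}y^{3/4}$. Applying Freedman's inequality to the others gives, except with probability $2e^{-y}$,
\begin{equation}\label{eq:incD}
|D(\delta)-D(\bar\delta)|\le C\|w\|\big(\sqrt{nKRy}+n^{1/4}y^{3/4}\big).
\end{equation}

Let $\mathcal N_j\subset\mathcal B$ be a $2^{-j}Kr$-net with at most $(3\cdot2^j)^p$ points, where $\mathcal N_0=\{\tilde\delta\}$. Let $\delta^{(j)}$ be a point of $\mathcal N_j$ nearest to $\delta$. For each $j\ge1$, apply \eqref{eq:incG} and \eqref{eq:incD} to all pairs in $\mathcal N_j\cup\mathcal N_{j-1}$, with $C_1jy$ in place of $y$. If $C_1$ is large and $y\ge p$, the total failure probability is at most $e^{-y}$. As $D$ is continuous, summing along the chain $(\delta^{(j)})$ proves \eqref{eq:D}.

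For $G$ we stop the chain at $j_0=\lceil2\log_2n\rceil$. Then $|z_t'(\delta-\delta^{(j_0)})|\le1/n$, so
\[
|G(\delta)-G(\delta^{(j_0)})|\le CB\big(1+\#\{t:|\xi_t-z_t'\delta^{(j_0)}|\le1/n\}\big).
\]
The count has compensator at most $C$. By Freedman's inequality it is at most $Cj_0y$ at all points of $\mathcal N_{j_0}$, except with probability $e^{-y}$. Given $\delta,\bar\delta\in\mathcal B$, take the largest $j\in\{1,\dots,j_0\}$ with $\|\delta-\bar\delta\|\le4\cdot2^{-j}Kr$, and join the two chains at level $j$. This gives
\[
|G(\delta)-G(\bar\delta)|\le C\sqrt{nKry}\sum_{i\ge j}\sqrt{i2^{-i}}+CByj_0^2\le C\sqrt{nKry}\,2^{-j/4}+CBy\log^2n .
\]
If $j<j_0$, then $2^{-j}\le\|\delta-\bar\delta\|/(Kr)$. If $j=j_0$, the first term is at most $C\sqrt y$. In both cases \eqref{eq:G1} follows.

\medskip\noindent\textbf{Step 4: locating the estimator.}
Knight's identity $\rho_\tau(\xi-u)-\rho_\tau(\xi)=-u\psi(\xi)+\int_0^u(\one\{\xi\le v\}-\one\{\xi\le0\})\,dv$ shows that
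\[
\mathcal L(\delta)=\Big[\frac n2\delta'H\delta-\omega M_n'\delta+n\pi(\delta)\Big]+D(\delta)+\bar E(\delta),\qquad\nabla\bar E=E.
\]
The bracket exceeds its value at $\delta_0$ by at least $n\underline f\|\delta-\delta_0\|^2/2$. Use \eqref{eq:centres}, \eqref{eq:E} and \eqref{eq:D} with $y=\sqrt Kp$. Outside an event whose limiting upper probability tends to zero as $K\to\infty$, we have $\|\tilde\delta\|\le KR$ and $\|\delta_0-\tilde\delta\|\le Kr/2$, and the oscillation of $D+\bar E$ on $\mathcal B$ is at most
\begin{equation}\label{eq:osc}
CK^{7/4}nrR^{3/2}+\op(nr^2).
\end{equation}
Since $R^{3/2}\le r$, for large $K$ this is less than $n\underline f(Kr/2)^2/2$ with probability tending to one. Then $\mathcal L>\mathcal L(\delta_0)$ on the sphere of radius $Kr/2$ about $\delta_0$. By convexity all minimizers lie inside it. Hence $\|\hat\delta-\tilde\delta\|=\Op(r)$.

\medskip\noindent\textbf{Step 5: the expansion.}
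Almost surely, no $\delta$ satisfies $\xi_t=z_t'\delta$ at $p+1$ times. Indeed, among $p+1$ such times some $z_t$ lies in the span of the earlier ones. The corresponding $\xi_t$ would then equal an $\F_t$-measurable value, which has probability zero. Define
\begin{equation}\label{eq:T}
T(\delta)=\sum_t\alpha_t\psi(\xi_t-z_t'\delta)+na'H\delta=\sum_t\alpha_t\psi_t-a'E(\delta)-G(\delta).
\end{equation}
By \eqref{eq:kkt}, the left side of \eqref{eq:main} equals $n^{-1/2}\{T(\hat\delta)+O(Bp)\}$. Apply \eqref{eq:G0} with $y$ a large multiple of $1+p\sqrt\epsilon$, and \eqref{eq:G1} with $y$ a large multiple of $p$. With Step 4, this gives
\[
n^{-1/2}G(\hat\delta)=\Op\big(\sqrt R+\sqrt{pr}+n^{-1/2}Bp\log^2n\big).
\]
By \eqref{eq:E}, $n^{-1/2}a'E(\hat\delta)=\Op(\sqrt p\,\epsilon+n^{-1/2}p\sqrt{\log n})$. This proves \eqref{eq:main}.

Finally, return to the original design. By (A2), $n^{-1}\sum_t\alpha_t^2\to1$ and $n^{-1/2}\max_t|\alpha_t|\to0$ in probability. After truncating $\alpha_t$ at $\sqrt n$, the martingale central limit theorem \citep[Corollary 3.1]{hall} gives $n^{-1/2}\sum_t\alpha_t\psi_t\Rightarrow N(0,\omega^2)$. The last assertion follows because the entries of $\hat\kappa$ lie in $[-1,1]$.
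\end{proof}

The same argument gives a refinement that is needed in Section \ref{sec:lower}.

\begin{lemma}\label{lem:onestep}
In Theorem \ref{thm:upper}, let $\lambda_n=0$ and $R/\epsilon\to0$. If a random vector $\check\delta$ is within $\op(r)$ of $(nH)^{-1}\sum_tz_t\psi_t$, then
\[
\sqrt n\,a'H\hat\delta=n^{-1/2}T(\check\delta)+\op(\Delta)+\Op\big(\sqrt p\,\epsilon+n^{-1/2}Bp\log^2n\big).
\]
\end{lemma}
\begin{proof}
Here $\delta_0=(nH)^{-1}\sum_tz_t\psi_t$ and $R^{3/2}=o(r)$, so \eqref{eq:osc} is $\op(nr^2)$ for fixed $K$. The argument of Step 4 therefore applies to spheres whose radius is any small fixed multiple of $r$. Thus $\|\hat\delta-\delta_0\|=\op(r)$, and so $\|\hat\delta-\check\delta\|=\op(r)$. Now bound $T(\hat\delta)-T(\check\delta)$ using \eqref{eq:T}, \eqref{eq:E} and \eqref{eq:G1}.
\end{proof}

We next check the assumptions in two standard settings.

\begin{corollary}\label{cor:examples}
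Assume (A1), with $(x_t,f_t(0))$ strictly stationary and $f_t(0)\ge\underline f$. Let $\Omega_0=\EE x_tx_t'$ be invertible and put $\Omega_1=\EE f_t(0)x_tx_t'$. Suppose one of the following holds for a constant $K_0$.
\begin{enumerate}
\item[(a)] $f_t(0)$ is non-random and $x_t=\sum_{l\ge0}\Psi_l\chi_{t-l}$, where $\sum_l\|\Omega_0^{-1/2}\Psi_l\|\le K_0$ and the $\chi_t$ are i.i.d.\ with $\EE e^{u'\chi_t}\le e^{K_0\|u\|^2}$ for all $u$. Moreover $p^7=o(n^3)$.
\item[(b)] $\EE\exp\{(u'z_t)^2/K_0\}\le2$ for all unit $u$, and the $\beta$-mixing coefficient of $(x_t,f_t(0))$ at lag $l_n$ is $o(1/n)$. Moreover $l_np^7=o(n^3)$ and $l_n(p+\log n)^2=o(n)$.
\end{enumerate}
Then (A2) and (A3) hold with $p\epsilon_n^2\to0$, and $\varrho_n\to0$ for every sequence of unit vectors $a$.
\end{corollary}
\begin{proof}
In both cases $a'z_t$ is sub-Gaussian, so we may take $B_n=\sqrt{\log n}$. It suffices to verify (A2) and (A3) with $\epsilon_n^2=l_n(p+\log n)/n$, where $l_n=1$ in case (a).

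(a) For a unit vector $u$, write $u'z_t=\sum_lu_l'\chi_{t-l}$ with $\sum_l\|u_l\|\le K_0$. Young's convolution inequality gives the hypothesis of Lemma \ref{lem:subg}, which yields (A3) and the bound on $\max_t\|z_t\|$. For fixed $l,l'$, the products $(u_l'\chi_{t-l})(u_{l'}'\chi_{t-l'})$ split into two families, each consisting of independent sub-exponential variables. By Bernstein's inequality, their centered sum has $L^y$ norm at most $C\|u_l\|\|u_{l'}\|(\sqrt{ny}+y)$. Sum over $l,l'$, apply Markov's inequality with $y=C(p+\log n)$, and take a union bound over a $1/4$-net of the sphere. This gives (A2).

(b) Split the sample by residues modulo $l_n$. Each subsample is within total variation distance $o(1/l_n)$ of an i.i.d.\ sample \citep[Lemma 4.1]{yu}. For an i.i.d.\ subsample, Bernstein's inequality and a net bound both Gram errors by $C\epsilon_n$, except with probability $Cn^{-2}$. Apply Lemma \ref{lem:subg} to its centered vectors with $y=2\log n$, noting that $\|\EE z_t\|\le1$. This bounds the squared norms by $C(p+\log n)$ and the sums of fourth powers by $Cn/l_n$. A union bound over the $l_n$ subsamples completes the proof.
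\end{proof}

\section{Sharpness: A Stationary Network with Feedback}\label{sec:lower}

We now construct a network in which no firm Granger-causes the first firm at any quantile, but the estimated effect of the second firm is too large for the normal limit to hold. Fix a sub-Gaussian law $F$ with mean $0$, variance $1$ and $F(0)=\tau$. Assume that it has a bounded Lipschitz density $f$ with $f(0)>0$.

\begin{theorem}\label{thm:lower}
There is a constant $c_*>0$, depending only on $F$, with the following property. Let $\epsilon_n\ge\sqrt{p/n}$, $p\epsilon_n^2\to0$ and $\liminf\Delta_n>0$, and fix any $L\ge1$. Then for all large $n$ there is a centered, strictly stationary process $(x_t)$ in $\RR^p$ with $\EE x_tx_t'=I$ such that:
\begin{enumerate}
\item[(i)] $y_t=x_{1,t+1}$ has law $F$ and is independent of $\F_t$, so $\beta^*=0$;
\item[(ii)] (A1)--(A3) hold with $\Omega_0=I$, $\Omega_1=f(0)I$ and the given $\epsilon_n$, and $|x_{2,t}|\le\sqrt3$;
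\item[(iii)] the least squares estimator satisfies $\sqrt n\hat\beta_2^{\rm LS}\Rightarrow N(0,1)$;
\item[(iv)] the QGC estimator with $\lambda_n=0$ satisfies $\liminf_n\PP\big(\sqrt n|\hat\beta_2|\ge L\Delta_n\big)\ge c_*$.
\end{enumerate}
\end{theorem}

Since $c_*$ does not depend on $L$, taking $L$ large rules out the normal limit in Theorem \ref{thm:upper}. In this regime $\varrho_n\asymp\Delta_n$, so the remainder in \eqref{eq:main} has the correct order. For $\epsilon_n=\sqrt{p/n}$, the limit can fail as soon as $p\ge cn^{3/7}$. If also $p/n^{3/7}\to\infty$, the estimator is not even $\sqrt n$-consistent.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The construction depends on an integer $k$, chosen in Step 5. Put
\[
\epsilon=\frac1k,\qquad m=\Big\lfloor\frac n{3k+2}\Big\rfloor,\qquad d=p-2,\qquad q=\lfloor d/2\rfloor,\qquad\sigma=\frac{\omega\sqrt m}{nf(0)}.
\]
Define $R,r,\Delta$ as before with this $\epsilon$, and let $N=nr$. Then $\sigma\sqrt d\asymp r$ and $\sqrt{Np}=\sqrt n\Delta$.

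\medskip\noindent\textbf{Step 1: the process.}
Let $x_t=(\xi_{t-1},s_t,w_t')'$ with $w_t\in\RR^d$. Each $\xi_t\sim F$ is drawn independently of everything generated up to and including $x_t$. Let $u_t$ and $v_t$ be the first and second groups of $q$ coordinates of $w_t$. Time is divided into cycles indexed by $b\in\mathbb Z$. Each cycle consists of three consecutive blocks $P_b,I_b^+,I_b^-$ of length $m$.

On $P_b$, draw $w_t\sim N(0,I)$ and a fair sign $s_t=\pm\sqrt3$, independently of each other and of the past. We call these times \emph{probes}. Let $\mathcal I_b$ be the union of $P_b$ and the preceding $k$ cycles, and let $\mathcal P_b$ be the set of probes in $\mathcal I_b$. At the end of $P_b$, compute
\begin{gather*}
\mu=\frac1{nf(0)}\sum_{t\in\mathcal I_b}w_t\psi_t,\qquad e_t=\xi_t-w_t'\mu,\qquad\sigma_t=\sigma\|w_t\|,\qquad\mathcal T=\{t\in\mathcal P_b:|e_t|\le r\log n\},\\
c_t=s_t\,\frac{e_t}{\sigma_t}\,\varphi\Big(\frac{e_t}{\sigma_t}\Big)\frac d{\|w_t\|^2},\qquad W=\sum_{t\in\mathcal T}c_tu_tv_t'.
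\end{gather*}
Let $Q$ be the partial isometry in the polar decomposition of $W$, so that $\|Q\|\le1$ and $\tr(Q'W)=\|W\|_*$. Let $S=\frac12\left(\begin{smallmatrix}0&Q\\Q'&0\end{smallmatrix}\right)$, padded with zeros if $d$ is odd. Then $\|S\|\le1/2$ and $w_t'Sw_t=u_t'Qv_t$. Toss an independent fair coin $\varsigma=\pm1$. On $I_b^\pm$, set $s_t=0$ and draw the $w_t$ conditionally independently from $N(0,I\pm\varsigma S)$.

The data from $k$ consecutive cycles form a Markov chain. All conditional covariances of $w_t$ lie between $I/2$ and $3I/2$, so the conditional law of a new cycle dominates a positive multiple of one fixed law. Doeblin's condition therefore holds in $k$ steps, and the chain has a stationary version. Shifting time by an independent phase, uniform on $3m$ values, makes $(x_t)$ strictly stationary. Let $(\F_t)$ be its natural filtration. Then (i) and (A1) hold.

Given the phase, the coins and the past, $x_t$ is centered and uniformly sub-Gaussian. Its conditional covariances average to $I$ over every full cycle. Hence $\EE x_tx_t'=I$, and their average over $1\le t\le n$ is within $C\epsilon$ of $I$. The martingale form of Bernstein's inequality for sub-exponential increments and a $1/4$-net give
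\[
\Big\|\frac1n\sum_tx_tx_t'-I\Big\|=\Op(\epsilon+R).
\]
Lemma \ref{lem:subg} also applies. So (A2) and (A3) hold with rate $\epsilon$, uniformly in the phase, whenever $R\le\epsilon$ and $\log n\le p\le\sqrt n$.

\medskip\noindent\textbf{Step 2: reduction to a sum over the probes.}
In Steps 2--4 we condition on a phase for which time $n$ falls $j$ steps before the end of a block $I_b^+$. The quantities $\mu,e_t,\mathcal T,W,S,\varsigma$ refer to this cycle. We consider any sequence of parameters with
\begin{equation}\label{eq:regime}
\max\{R/\epsilon,\ p\epsilon^2,\ 1/\Delta,\ j/m\}\to0 .
\end{equation}
Then $n\to\infty$, $p^2=o(n)$, $k=o(m)$ and $p\epsilon\to\infty$. Eventually also
\[
p\ge n^{2/5},\qquad p^{5/4}\le N=\sqrt{np\epsilon}\le p^{3/2}.
\]
The sample consists of an initial stretch of $j+O(k)=o(m)$ times containing no probes, the set $\mathcal I_b$, and the set $\mathcal J$ of the first $m-j$ times in $I_b^+$. Let $\mathcal H$ be generated by $(\xi_t,s_t,w_t)$ up to the end of $P_b$, and put
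\[
\nu=\sigma\Big(\sum_{t\in\mathcal J}\psi_t^2\Big)^{-1/2}\sum_{t\in\mathcal J}w_t\psi_t .
\]
Given $\mathcal H$ and $\varsigma$, the errors and the $w_t$ in $\mathcal J$ are independent, so $\nu\sim N(0,\sigma^2(I+\varsigma S))$.

The vector $\check\delta=(0,0,(\mu+\nu)')'$ is within $\op(r)$ of $(nf(0))^{-1}\sum_tx_t\psi_t$. Indeed, the first two coordinates of the latter are $\Op(n^{-1/2})=\op(r)$. The initial stretch contributes $\op(\sqrt{mp}/n)=\op(r)$. Finally, $\sum_{\mathcal J}\psi_t^2/(m\omega^2)\to1$ in probability and $\|\nu\|=\Op(r)$. Lemma \ref{lem:onestep}, with $a$ the second coordinate vector and $B=1$, now gives
\[
nf(0)\hat\beta_2=\sum_{t\in\mathcal P_b}s_t\psi(e_t-w_t'\nu)+\op(\sqrt{Np}).
\]
With probability tending to one, all probes satisfy $d/2\le\|w_t\|^2\le2d$ and $|w_t'\nu|\le r\log n$. On this event the terms with $t\notin\mathcal T$ do not depend on $\nu$. Therefore
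\begin{equation}\label{eq:Y}
nf(0)\hat\beta_2=Y_0+Y+\op(\sqrt{Np}),\qquad Y=\sum_{t\in\mathcal T}s_t\one\{w_t'\nu<e_t\},
\end{equation}
where $Y_0$ is $\mathcal H$-measurable.

\medskip\noindent\textbf{Step 3: the probes near the fitted hyperplane.}
The pairs $(w_t,\xi_t)$, $t\in\mathcal P_b$, are i.i.d.\ with independent components, and there are $(1/3+o(1))n$ of them. Choose $u_0>0$ such that $f\ge f(0)/2$ on $[-2u_0,2u_0]$, and condition on the probe vectors $w_t$. Fix $\bar\mu$ with $\|\bar\mu\|\le u_0/\sqrt{2d}$. By Chernoff's bound, except with probability $2e^{-cN}$, at least $cN$ of the values $\xi_t-w_t'\bar\mu$ lie in $[5r/4,7r/4]$, and at most $CN\log n$ lie in $[-2r\log n,2r\log n]$. Since $p\log n=o(N)$, this holds simultaneously on an $n^{-2}$-net of such $\bar\mu$. Also $\|\mu\|=\Op(R)=\op(p^{-1/2})$. Hence, with probability tending to one,
\[
|\mathcal T|\le CN\log n\le q^{7/4},\qquad\#\{t\in\mathcal T:r\le e_t\le2r\}\ge cN .
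\]
As $\sigma_t\asymp r$, it follows that $\sum_{\mathcal T}c_t^2\ge cN\ge4q$. Also $|c_t|\le2\sqrt3\varphi(1)<1$. Lemmas \ref{lem:subg} and \ref{lem:rankone} are uniform over subsets and coefficients, so they apply to these random choices. Since $\|Q\|_F^2\le q$, they give, with probability tending to one,
\begin{equation}\label{eq:three}
\|W\|_*\ge cp^{3/2}\sqrt N,\qquad\sum_{t\in\mathcal T}(u_t'Qv_t)^2\le Cp^3\log n,\qquad\Big\|\sum_{t\in\mathcal T}w_tw_t'\Big\|\le CN\log^2n .
\end{equation}

\medskip\noindent\textbf{Step 4: the effect of the last coin.}
Put $g_t=w_t'Sw_t/\|w_t\|^2\in[-1/2,1/2]$. Then
\[
\EE(Y\mid\mathcal H,\varsigma)=\sum_{t\in\mathcal T}s_t\Phi\Big(\frac{e_t}{\sigma_t\sqrt{1+\varsigma g_t}}\Big).
\]
Uniformly in $x\in\RR$ and $|g|\le1/2$, we have $\Phi(x/\sqrt{1+g})=\Phi(x)-\frac12x\varphi(x)g+O(g^2)$. By the choice of $c_t$ and $Q$, the linear terms add up to $-\varsigma\|W\|_*/(2d)$. By \eqref{eq:three}, the error terms add up to $O(p\log n)=o(\sqrt{Np})$.

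To bound the conditional variance, let $\mathcal R$ be the conditional correlation matrix of $(w_t'\nu)_{t\in\mathcal T}$. By \eqref{eq:three}, $\|\mathcal R\|\le CN\log^2n/p$. Expand each summand of $Y$ in orthonormal Hermite polynomials of the standardized $w_t'\nu$, and let $\mathbf h_l$ be the vector of coefficients of degree $l$. The conditional variance equals $\sum_{l\ge1}\mathbf h_l'\mathcal R^{\circ l}\mathbf h_l$, where $\circ$ denotes the entrywise product. Schur's product theorem gives $(\|\mathcal R\|I-\mathcal R)\circ\mathcal R^{\circ(l-1)}\succeq0$, that is, $\mathcal R^{\circ l}\preceq\|\mathcal R\|I$. Thus
\[
\operatorname{Var}(Y\mid\mathcal H,\varsigma)\le3|\mathcal T|\,\|\mathcal R\|\le CN^2\log^3n/p=o(Np).
\]
Substituting in \eqref{eq:Y}, we obtain
\[
nf(0)\hat\beta_2=Y_1-\varsigma\frac{\|W\|_*}{2d}+\op(\sqrt{Np}),
\]
where $Y_1$ and $W$ are $\mathcal H$-measurable. The coin is independent of $\mathcal H$, so $\varsigma Y_1\le0$ with probability at least $1/2$. In that case the first two terms do not cancel. By \eqref{eq:three}, there is $c_0>0$, depending only on $F$, such that along every sequence satisfying \eqref{eq:regime},
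\begin{equation}\label{eq:half}
\liminf\PP\big(\sqrt n|\hat\beta_2|\ge c_0\Delta\mid\text{phase}\big)\ge1/2 .
\end{equation}

\medskip\noindent\textbf{Step 5: choice of $k$.}
There is $c_1\in(0,1)$ such that the probability in \eqref{eq:half} is at least $1/3$ whenever the maximum in \eqref{eq:regime} is at most $c_1$. Otherwise we could select a sequence that satisfies \eqref{eq:regime} and violates \eqref{eq:half}.

Take $k=\lceil1/(L'\epsilon_n)\rceil$ for a large constant $L'$. Then $\epsilon/\epsilon_n\to L'$ and $\Delta/\Delta_n\to(L')^{1/4}$. If $L'$ is large enough, then eventually $c_0\Delta\ge L\Delta_n$, and the first three quantities in \eqref{eq:regime} are at most $c_1$. The phases with $0\le j\le c_1m$ have total probability at least $c_1/3$. This proves (iv) with $c_*=c_1/9$.

The hypotheses imply $n^{2/5}\le p\le\sqrt n$ for large $n$, so Step 1 gives (ii). Finally, $\|n^{-1/2}\sum_tx_t\xi_t\|=\Op(\sqrt p)$, and so (A2) gives
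\[
\sqrt n\hat\beta_2^{\rm LS}=n^{-1/2}\sum_ts_t\xi_t+\Op(\sqrt p\,\epsilon_n)\Rightarrow N(0,1).
\]
This is (iii).
\end{proof}

\section{Conclusion}

The normal limit of the QGC estimator extends to growing networks under assumptions that leave the feedback mechanism unspecified. For light-tailed designs with $p\epsilon_n^2\to0$, the limit holds throughout this class precisely when $p^3\epsilon_n/n\to0$. At the usual rate of covariance estimation the critical dimension is $n^{3/7}$, so feedback can invalidate quantile regression at dimensions where least squares is still valid.

The process in Section \ref{sec:lower} is a worst case, and its memory grows with $n$. It does not show that $3/7$ is the best exponent for a narrower class such as linear autoregressions. We have also not treated sparse models with $p>n$, data-driven penalties, or the estimation of $\Omega_1$.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
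\appendix

\section{Sub-Gaussian Designs}

The following lemma is a standard net argument, included for completeness.

\begin{lemma}\label{lem:subg}
Suppose that $z_1,\dots,z_n\in\RR^p$ satisfy $\EE\exp(\sum_tb_tu'z_t)\le\exp(K_0\|b\|^2)$ for all $b\in\RR^n$ and all unit vectors $u$. Let $y\ge1$. With probability at least $1-e^{-y}$, every non-empty $\mathcal T\subset\{1,\dots,n\}$ satisfies
\[
\Big\|\sum_{t\in\mathcal T}z_tz_t'\Big\|\le C\big\{p+y+|\mathcal T|\log(en/|\mathcal T|)\big\}.
\]
On this event, $\max_t\|z_t\|^2\le C(p+y+\log n)$ and $\sup_{\|u\|=1}\sum_t(u'z_t)^4\le C\{(p+y)^2+n\}$.
\end{lemma}
\begin{proof}
Let $|\mathcal T|=j$. The square root of the left side is at most twice the maximum of $\sum_{\mathcal T}b_tu'z_t$ over $1/4$-nets of the two unit spheres. There are at most $(en/j)^j9^{p+j}$ choices of $(\mathcal T,b,u)$, and each sum exceeds $x$ with probability at most $e^{-x^2/(4K_0)}$. A union bound gives the first claim. It implies that the $j$-th largest value of $(u'z_t)^2$ is at most $C\{(p+y)/j+\log(en/j)\}$. Taking $j=1$ gives the second claim. Squaring and summing over $j$ gives the third.
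\end{proof}

\section{Sums of Gaussian Rank-One Matrices}

We use two standard facts \citep{vershynin}. First, a $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-cx^2/K^2}$. Second, Chevet's inequality states that $\EE\|X\Gamma\|\le C(\|X\|_F+\sqrt q\|X\|)$ for a fixed matrix $X$ and a standard Gaussian matrix $\Gamma$ with $q$ columns.

\begin{lemma}\label{lem:rankone}
Let $u_t,v_t$, $t\le n$, be independent $N(0,I_q)$ vectors, where $q\ge n^{1/3}$. With probability tending to one, both of the following hold.
\begin{enumerate}
\item[(a)] For all $q\times q$ matrices $Q$ and all sets $\mathcal T$ with $|\mathcal T|\le q^{7/4}$, we have $\sum_{t\in\mathcal T}(u_t'Qv_t)^2\le Cq^2\|Q\|_F^2\log n$.
\item[(b)] For all $b\in[-1,1]^n$ with at most $q^{7/4}$ non-zero entries and $\|b\|^2\ge4q$, we have $\|\sum_tb_tu_tv_t'\|_*\ge cq^{3/2}\|b\|$.
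\end{enumerate}
\end{lemma}
\begin{proof}
Let $U$ and $V$ have rows $u_t'$ and $v_t'$. Put $D_b=\operatorname{diag}(b)$ and $W(b)=U'D_bV$. With probability tending to one, all rows have squared norm at most $2q$, and $U$ satisfies the conclusion of Lemma \ref{lem:subg} with $y=\log n$. Whenever we condition on $U$, we assume that it has these properties.

(a) Let $b\in\{0,\pm1\}^n$ have $j\le q^{7/4}$ non-zero entries. Given $U$, the norm $\|W(b)\|_F$ has mean at most $q\sqrt{2j}$. It is Lipschitz in $V$ with constant $\|D_bU\|\le C\sqrt{q+j\log n}$. There are at most $(2n)^j$ such vectors. So, with probability tending to one, for all $j$ and all such $b$,
\[
\|W(b)\|_F\le q\sqrt{2j}+C\sqrt{(q+j\log n)\,j\log n}\le Cq\sqrt j .
\]
Since $\sum_tb_tu_t'Qv_t\le\|Q\|_F\|W(b)\|_F$, the $j$-th largest value of $|u_t'Qv_t|$ is at most $Cq\|Q\|_F/\sqrt j$. Squaring and summing proves (a).

(b) Suppose $\|X\|\le1$ and $\|X\|_F^2\ge q$. Equivalence of Gaussian moments and Cauchy--Schwarz give
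\[
cq\|X\|_F^2\le(\EE\|X\Gamma\|_F)^2\le\EE\|X\Gamma\|\;\EE\|X\Gamma\|_* .
\]
By Chevet's inequality,
\begin{equation}\label{eq:nuc}
\EE\|X\Gamma\|_*\ge cq\|X\|_F .
\end{equation}
Fix $b\in[-1,1]^n$ with $\|b\|^2\ge q$. The map $U\mapsto\|D_bU\|_*$ is $\sqrt q$-Lipschitz. So \eqref{eq:nuc} gives $\|D_bU\|_*\ge cq\|b\|$, except with probability $2e^{-cq^2}$.

Given $U$, the matrix $W(b)$ has the law of $Z\Gamma$, where $Z=(U'D_b^2U)^{1/2}$ and $\Gamma$ is $q\times q$ standard Gaussian. By rotation invariance and \eqref{eq:nuc} with $X=I$, we have $\EE(\Gamma\Gamma')^{1/2}\succeq c\sqrt q\,I$. Therefore
\[
\EE\big(\|W(b)\|_*\mid U\big)\ge\tr\big\{Z\,\EE(\Gamma\Gamma')^{1/2}\big\}\ge c\sqrt q\,\|D_bU\|_*\ge cq^{3/2}\|b\|.
\]
The map $V\mapsto\|W(b)\|_*$ is Lipschitz with constant $\|D_bU\|_F\le\sqrt{2q}\|b\|$. Hence $\|W(b)\|_*\ge cq^{3/2}\|b\|$, except with a further probability $2e^{-cq^2}$.

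Take a union bound over all such $b$ that have entries in $n^{-1}\mathbb Z$ and at most $q^{7/4}$ non-zero entries. Their number is at most $\exp(Cq^{7/4}\log n)=e^{o(q^2)}$. Rounding a general $b$ towards zero to this grid changes $\|b\|$ by at most $n^{-1/2}$ and $\|W(b)\|_*$ by at most $2q$. Both changes are negligible when $\|b\|^2\ge4q$, which proves (b).
\end{proof}

\end{document}
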